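# Invariant causal relations under intervention in partial ancestral graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partial Ancestral Graph (PAG) summarizes the causal diagrams that conditional independencies cannot tell apart when confounders may be hidden. Roumpelaki et al. gave a rule for reading from a PAG that $X$ causes $Y$ in all of these diagrams. We ask the more general question of whether $X$ still causes $Y$ in all of them when a set $\mathbf Z$ is held fixed by intervention. We give a graphical criterion that is sound and complete for every $\mathbf Z$, allows sets of causes and effects, and remains valid with feedback. For direct causes it reduces to a local rule. The question is decidable in polynomial time when $\mathbf Z$ is empty, and also when boundedly many variables on potential causal paths are left free. In contrast, it is coNP-complete as soon as $\mathbf Z$ contains one variable.

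## 1 INTRODUCTION

Maximal Ancestral Graphs (MAGs) [9] record the independencies and ancestral relations of a causal system that is only partly measured. From the independencies, the FCI algorithm [11, 15] recovers a **Partial Ancestral Graph (PAG)**, which shows the edge marks common to a Markov equivalence class of MAGs.

A causal relation can hold throughout the class without appearing as a directed path in the PAG. Theorem 3.1 of Roumpelaki et al. [10] describes such relations by two uncovered potentially directed paths whose second vertices are non-adjacent. Mooij and Claassen [8] extend the soundness of this rule to cyclic models and point out a gap in its completeness proof.

The rule does not say whether a relation survives when other variables are held fixed. This matters for mediation, since a set $\mathbf Z$ can carry the whole effect exactly when fixing it can remove the effect. Inspecting all the MAGs does not answer the question. Consider the diagram $a\to x\leftarrow a'$, $x\to z\to y$, $z\leftrightarrow y$. Every MAG in its class has the edge $x\to y$, yet $x$ has no effect on $y$ once $z$ is fixed.

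We characterize the causal relations that survive fixing an arbitrary set $\mathbf Z$ in every diagram with a given PAG (Theorem 3.1). The problem of [10] is the case $\mathbf Z=\emptyset$, and the identification of direct causes is the opposite extreme. We know of no earlier complete criterion for general $\mathbf Z$. We also determine the complexity for every fixed $|\mathbf Z|$: polynomial for $|\mathbf Z|=0$ and coNP-complete otherwise. For $|\mathbf Z|=1$, the test for one non-adjacent pair in [10] gives way to graph colouring.

Section 2 fixes notation and proves two lemmas. Section 3 gives the criterion and applies it to feedback and direct causes. Section 4 reviews related work and studies the complexity of the criterion. Section 5 discusses what remains open.

## 2 PRELIMINARIES

A **diagram** on $\mathbf V$ is a graph with directed and bi-directed edges and no directed cycle. A pair of vertices may carry both kinds of edge, and bi-directed edges stand for hidden confounders. We write $An_{\mathcal G}(\cdot)$ for ancestors, and count each vertex as its own ancestor. The symbol $\star$ stands for any mark. As in [10], there is no selection bias.

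A walk is **open** given $\mathbf C$ if all its colliders and none of its non-colliders are in $\mathbf C$. Two distinct vertices outside $\mathbf C$ are m-separated by $\mathbf C$ when no open walk joins them. Diagrams with the same m-separations are **equivalent**. A path is **inducing** if each inner vertex is a collider and an ancestor of an endpoint.

A MAG is a diagram in which $a\,\star\!\!\to b$ implies $b\notin An(a)$, and in which no inducing path joins non-adjacent vertices. Throughout, $\mathcal P$ is the complete PAG of a class $[\mathcal P]$ of MAGs. A **diagram of $\mathcal P$** is any diagram equivalent to these MAGs.

A walk in $\mathcal P$ is **potentially directed (p.d.)** if no edge has an arrowhead at its earlier end. It is **uncovered** if vertices two steps apart are distinct and non-adjacent. **Circle components** are the connected components formed by the $\circ\!\!-\!\!\circ$ edges. An ordering of an undirected graph is **perfect** if the earlier neighbours of each vertex form a clique. A chordal graph has a perfect ordering that starts with any given clique.

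We use the following published facts.

**(F1)** [9] Every diagram $\mathcal G$ has an equivalent MAG $M(\mathcal G)$ with the same ancestral relations. Its adjacent pairs are those joined by an inducing path in $\mathcal G$. In a MAG, non-adjacent $a,b$ are m-separated by $An(\{a,b\})\setminus\{a,b\}$.

**(F2)** [15, rules R0, R1, R4] The members of $[\mathcal P]$ have the same adjacencies and unshielded colliders. Let $w\ne y$ be non-adjacent. Suppose $\mathcal P$ contains $w\,\star\!\!\to v$, or a path $w\,\star\!\!\to v_1\leftrightarrow\dots\leftrightarrow v_j\leftarrow\!\!\star\, v$ with $v_i\to y$ for all $i$. Then no edge between $v$ and $y$ has a circle at $v$.

**(F3)** [15, Appendix A] If $a\,\star\!\!\to b$ is in $\mathcal P$, then $a$ is outside the circle component of $b$, and $a\,\star\!\!\to c$ for every $c$ in that component. If $a\leftrightarrow b$, all these edges are bi-directed.

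**(F4)** [15, Lemma 4.1 and Theorem 2] The $\circ\!\!-\!\!\circ$ edges form a chordal graph. Directing them without cycles or unshielded colliders, and turning every $\circ\!\!\to$ into $\to$, gives a member of $[\mathcal P]$.

We call the members obtained in (F4) **basic**. Their bi-directed edges are exactly those of $\mathcal P$. For each $v$ there is a basic MAG **rooted at $v$**, meaning that all $\circ\!\!-\!\!\circ$ edges at $v$ point away from $v$. Two consequences follow.

**(F5)** If $a\,\star\!\!\to b$ is in $M(\mathcal G)$, every inducing path between them in $\mathcal G$ is into $b$. Otherwise a child of $b$ would be an ancestor of $a$ or of $b$.

**(F6)** By (F2), an uncovered p.d. walk is directed in every member of $[\mathcal P]$ that directs its first edge forward. By (F4) such a member exists, so the walk is a path. These paths can therefore be found by breadth-first search over ordered pairs of adjacent vertices.

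Call $(s,t)$ a **closed bow** of a diagram if two conditions hold. The diagram contains both $s\to t$ and $s\leftrightarrow t$. For each edge $r\,\star\!\!\to s$ with $r\neq t$, it also contains $r\,\star\!\!\to t$ with the same mark at $r$.

**Lemma 2.1** *A subgraph $\mathcal G$ of a diagram $\mathcal H$ is equivalent to $\mathcal H$ in each of the following cases.*

*(a) $\mathcal G$ is obtained by deleting at most one of the two edges of each closed bow.*

*(b) Only directed edges are deleted, and for each deleted $s\to t$ there is a vertex $d\in An_{\mathcal G}(t)$ with $s\to d\leftrightarrow t$ in $\mathcal G$.*

**Proof** Fix $\mathbf C$ and two vertices outside it that are joined by an open walk in $\mathcal H$. It suffices to find such a walk in $\mathcal G$.

(a) Take a shortest open walk, and suppose it uses an edge of a closed bow $(s,t)$. We claim that the other edge at that occurrence of $s$, if there is one, is not of the form $r\,\star\!\!\to s$.

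If $r\ne t$, the edge $r\,\star\!\!\to t$ would give a shorter open walk. If $r=t$, remove both edges and merge the two occurrences of $t$. When $t\in\mathbf C$, both outer edges are into $t$. When $t\notin\mathbf C$, no outer edge is into $t$. The shorter walk is open in both cases, which proves the claim.

Exchanging one edge of the bow for the other therefore gives another shortest open walk. Repeated exchanges remove all uses of deleted edges.

(b) To replace a deleted edge $s\to t$, follow $s\to d$ and then a directed path of $\mathcal G$ from $d$ to $t$. If this meets $\mathbf C$ before $t$, stop at its first vertex in $\mathbf C$, return to $d$, and take $d\leftrightarrow t$. The replacement is open and has the same marks at $s$ and $t$. ■

An edge $v\to y$ of a MAG or PAG is **visible** [14] if it has a witness. A witness is a path $w\,\star\!\!\to v_1\leftrightarrow\dots\leftrightarrow v_k=v$, $k\ge1$, with $v_i\to y$ for all $i$ and with $w\ne y$ not adjacent to $y$.

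**Lemma 2.2** *(a) In a MAG, let $v\to y$ be invisible and $r\,\star\!\!\to v$. Then $r$ is adjacent to $y$. If $r\leftrightarrow v$ and $r\to y$, then $r\to y$ is invisible.*

*(b) If $v\to y$ is visible in a basic MAG $\mathcal L$, then it is a visible edge of $\mathcal P$, or $\mathcal L$ has an edge $w\to v$ with $w\circ\!\!-\!\!\circ\, v$ in $\mathcal P$ and $w$ not adjacent to $y$.*

**Proof** (a) If $r$ were not adjacent to $y$, the edge $r\,\star\!\!\to v$ would be a witness. If $r\leftrightarrow v$, a witness for $r\to y$ could be cut at $v$ or extended to $v$, giving a witness for $v\to y$.

(b) Take a shortest witness in $\mathcal L$. Its bi-directed edges are in $\mathcal P$. If $w\circ\!\!-\!\!\circ\, v_1$, then $k=1$, since otherwise (F3) gives the shortcut $w\leftrightarrow v_2$. This is the second alternative. If instead $w\,\star\!\!\to v_1$ is in $\mathcal P$, then (F2) shows successively that $v_1\to y,\dots,v_k\to y$ are in $\mathcal P$. ■

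## 3 INVARIANT CAUSES UNDER INTERVENTION IN PAGS

Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint. A **free path** is a directed path from $\mathbf X$ to $\mathbf Y$ with no vertex in $\mathbf Z$. These are the paths along which $\mathbf X$ can act on $\mathbf Y$ while $\mathbf Z$ is fixed. We call $\mathbf X$ an **invariant cause of $\mathbf Y$ under $do(\mathbf Z)$** if every diagram of $\mathcal P$ has a free path.

The difficulty is that an edge of a MAG may be produced by confounding instead of direct causation. Different edges compete for such explanations, and the next definition records which explanations can be used together.

A **scheme** is a pair $(\mathcal L,B)$, where $\mathcal L$ is a basic MAG and $B$ is a set of its edges that includes all bi-directed ones. We write $s\Rightarrow t$ for a directed edge in $B$. For every $s\Rightarrow t$ and every $r\notin\{s,t\}$ we require:

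- **(B1)** if $r\to s$ is in $\mathcal L$, then so is $r\to t$;
- **(B2)** if an edge of $B$ joins $r$ and $s$, then an edge of $B$ joins $r$ and $t$.

By (B2), the relation $\Rightarrow$ is transitive. An edge $s\to t$ of $\mathcal L$ is **masked** if

1. $s\Rightarrow t$, or
2. $s\to d\Rightarrow t$ for some $d$, and some $z\in\mathbf Z$ satisfies $d\in An_{\mathcal L}(z)$ and $z\in An_{\mathcal L}(t)$.

The second case allows $d=z$, as in the example of Section 1.

**Theorem 3.1** *$\mathbf X$ is an invariant cause of $\mathbf Y$ under $do(\mathbf Z)$ if and only if, for every scheme $(\mathcal L,B)$, some free path of $\mathcal L$ has no masked edge.*

**Proof** ($\Leftarrow$) Let $\mathcal G$ be a diagram of $\mathcal P$ with no free path. We construct a scheme that masks an edge on every free path.

Direct the $\circ\!\!-\!\!\circ$ edges of $\mathcal P$ along a topological order of $\mathcal G$, and turn $\circ\!\!\to$ into $\to$. Call the result $\mathcal L$. Every arrowhead of $\mathcal L$ is an arrowhead of $M(\mathcal G)$, so no unshielded collider has been added and $\mathcal L$ is basic. For the same reason every directed edge of $\mathcal G$ is in $\mathcal L$. Hence $An_{\mathcal G}(v)\subseteq An_{\mathcal L}(v)$ for all $v$.

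Suppose that $\mathcal G$ has a walk between distinct $a,b$ that stays in $An_{\mathcal L}(\{a,b\})$ and whose inner vertices are all colliders. A subwalk meeting $a$ and $b$ only at its ends is open given $An_{\mathcal L}(\{a,b\})\setminus\{a,b\}$. Since $\mathcal G$ and $\mathcal L$ are equivalent, (F1) gives:

$$a \text{ and } b \text{ are adjacent in } \mathcal L. \tag{1}$$

Let $B$ consist of the edges of $\mathcal L$ whose ends $a,b$ are joined in $\mathcal G$ by a bi-directed walk inside $An_{\mathcal L}(\{a,b\})$. By (F5), $B$ contains the bi-directed edges of $\mathcal L$.

Let $s\Rightarrow t$. For (B2), concatenate the bi-directed walks from $r$ to $s$ and from $s$ to $t$. The result stays in $An_{\mathcal L}(\{r,t\})$, so (1) applies and the edge is in $B$. For (B1), let $r\to s$ be in $\mathcal L$. By (F5), $\mathcal G$ has an inducing path from $r$ into $s$, and it lies in $An_{\mathcal L}(t)$. Append the bi-directed walk from $s$ to $t$. By (1), $r$ and $t$ are adjacent, so $r\to t$. Thus $(\mathcal L,B)$ is a scheme.

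Let $\mathbf T\supseteq\mathbf Y$ be the set of vertices that have a directed path to $\mathbf Y$ in $\mathcal G$ avoiding $\mathbf Z$. It is disjoint from $\mathbf X$. Every free path of $\mathcal L$ therefore has an edge $s\to t$ with $s\notin\mathbf T\cup\mathbf Z$ and $t\in\mathbf T$.

Take an inducing path between $s$ and $t$ in $\mathcal G$. It is into $t$. If it is also into $s$, it is bi-directed and $s\Rightarrow t$. Otherwise it starts with $s\to d$. Here $d\notin\mathbf T$, because $s\notin\mathbf T\cup\mathbf Z$. So $d$ is an inner vertex, and acyclicity gives $d\in An_{\mathcal G}(t)$. The rest of the path is bi-directed, so $d\Rightarrow t$. Since $d\notin\mathbf T$, a directed path from $d$ to $t$ in $\mathcal G$ must meet $\mathbf Z$. Hence $s\to t$ is masked.

($\Rightarrow$) Let $(\mathcal L,B)$ mask an edge on every free path. We construct a diagram of $\mathcal P$ with no free path.

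Let $\mathbf T\supseteq\mathbf Y$ be the set of vertices that reach $\mathbf Y$ in $\mathcal L$ by a directed path avoiding both $\mathbf Z$ and the masked edges. Put $\mathbf S=\mathbf V\setminus(\mathbf T\cup\mathbf Z)$, so that $\mathbf X\subseteq\mathbf S$. Call the directed edges from $\mathbf S$ to $\mathbf T$ **cut edges**. All of them are masked.

Let $\mathcal H$ have the directed edges of $\mathcal L$ and one bi-directed edge for each member of $B$. Let $\mathcal G$ be $\mathcal H$ without the directed cut edges. Then $\mathcal G$ has no free path, and it remains to show that $\mathcal G$ is equivalent to $\mathcal L$.

By (B1) and (B2), each $s\Rightarrow t$ gives a closed bow of $\mathcal H$. By Lemma 2.1(a), $\mathcal H$ is equivalent to $\mathcal L$, and stays so when the directed cut edges that belong to $B$ are deleted. Lemma 2.1(b) handles the other cut edges, given the following claim.

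*Claim. For each cut edge $s\to t$ outside $B$ there is $d\in An_{\mathcal G}(t)$ with $s\to d$ in $\mathcal G$ and $d\Rightarrow t$.*

Fix a topological order of $\mathcal L$. We use induction on the span of the edge, that is, the distance between its ends in this order.

Suppose first that $s\to c\Rightarrow t$ for some $c\in\mathbf T$. Then $s\to c$ is a cut edge of smaller span, and it is outside $B$ by transitivity. Induction gives $d\in An_{\mathcal G}(c)$ with $s\to d$ in $\mathcal G$ and $d\Rightarrow c$. The edge $c\to t$ is in $\mathcal G$, and $d\Rightarrow t$, so this $d$ works.

Suppose now that no such $c$ exists. Take $d$ and $z$ from the definition of masking. Then $d\notin\mathbf T$, so $s\to d$ is in $\mathcal G$. Take shortest directed paths in $\mathcal L$ from $d$ to $z$ and from $z$ to $t$. None of their edges is both a cut edge and a member of $B$:

- By (B1), only the first edge of a shortest directed path can be in $B$.
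- The first edge of the second path starts in $\mathbf Z$, so it is not a cut edge.
- Suppose the first path starts with a cut edge $d\Rightarrow c$. Then $c\in\mathbf T$ is a proper ancestor of $t$. Conditions (B1) and (B2) give $s\to c\Rightarrow t$, which was excluded.

Each edge of the two paths is thus in $\mathcal G$, or is a cut edge outside $B$ of smaller span. By induction, its tail is an ancestor of its head in $\mathcal G$. Hence $d\in An_{\mathcal G}(t)$. ■

The conditions on a scheme involve only three vertices at a time, and no m-separation has to be tested. When the criterion fails, the proof turns the scheme into an explicit diagram in which $\mathbf Z$ intercepts every causal path.

Negative relations are simpler. No diagram of $\mathcal P$ has a free path exactly when $\mathcal P$ has no p.d. path from $\mathbf X$ to $\mathbf Y$ avoiding $\mathbf Z$. Indeed, a directed path of a diagram is p.d. in $\mathcal P$. Conversely, a p.d. path has an uncovered p.d. subsequence [15, Lemma B.1], to which (F6) applies.

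### 3.1 Feedback

FCI also applies to cyclic mixed graphs under $\sigma$-separation [8]. The $\sigma$-separations of such a graph $\mathcal G$ are the m-separations of its acyclification [2]. Write $sc(v)$ for the strongly connected component of $v$. The acyclification has $a\to b$ when $a\notin sc(b)$ is a parent of a member of $sc(b)$. For $a\ne b$, it has $a\leftrightarrow b$ when $sc(a)=sc(b)$ or a bi-directed edge joins these components.

**Corollary 3.2** *Theorem 3.1 remains true if the diagrams of $\mathcal P$ include the cyclic graphs whose $\sigma$-separations are the m-separations of $[\mathcal P]$.*

**Proof** Let $\mathcal G$ be such a graph with no free path. We need an acyclic one. Let $\mathbf T$ be the set of vertices with a directed path to $\mathbf Y$ in $\mathcal G$ avoiding $\mathbf Z$.

Start from the acyclification. In each strongly connected component $\mathbf Q$ that meets $\mathbf Z$, choose $z\in\mathbf Q\cap\mathbf Z$ and add $z\to q$ for all other $q\in\mathbf Q$. The new edges form closed bows, so Lemma 2.1(a) gives equivalence. Next delete all other directed edges into $\mathbf Q\setminus\{z\}$. Lemma 2.1(b) applies with $d=z$.

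Let $t\in\mathbf T$. If $sc(t)$ meets $\mathbf Z$, the only parent of $t$ is now in $\mathbf Z$. Otherwise $sc(t)\subseteq\mathbf T$, so all parents of $t$ are in $\mathbf T\cup\mathbf Z$. Hence there is no free path. ■

### 3.2 Direct causes

When all other variables are fixed, the search over schemes disappears. The following condition is known to be sufficient [8], building on [3]. Theorem 3.1 shows that it is also necessary.

**Corollary 3.3** *Every diagram of $\mathcal P$ contains $x\to y$ if and only if $x\to y$ is a visible edge of $\mathcal P$, and so is $d\to y$ for every p.d. path $\langle x,d,y\rangle$.*

**Proof** Take $\mathbf Z=\mathbf V\setminus\{x,y\}$.

($\Leftarrow$) A visible edge $v_k\to y$ is never in $B$. Otherwise (B2) would give $v_i\Rightarrow y$ along its witness, and (B1) or (B2) would make $w$ adjacent to $y$. So $x\to y$ is never masked.

($\Rightarrow$) For a basic $\mathcal L$, let $B$ consist of its bi-directed edges and its invisible directed edges into $y$. By Lemma 2.2(a), this is a scheme.

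If $x\to y$ is not a visible edge of $\mathcal P$, root $\mathcal L$ at $x$. By Lemma 2.2(b), the edge $x\to y$ is absent from $\mathcal L$ or belongs to $B$. In either case the criterion fails.

Now let $x\to y$ be visible, let $d$ violate the condition, and root $\mathcal L$ at $d$. By Lemma 2.2(b), $d\to y$ is invisible in $\mathcal L$, so $d\Rightarrow y$. In particular, $d$ is not on the witness for $x\to y$. If $x\circ\!\!-\!\!\circ\, d$, then (F3) would let us replace $x$ by $d$ in that witness, a contradiction. So $x\to d$ is in $\mathcal L$, and $x\to y$ is masked. ■

## 4 DECIDING INVARIANT CAUSES UNDER INTERVENTION

Theorem 3.1 quantifies over schemes. We show that this search cannot in general be replaced by a polynomial-time rule unless P = NP. We then give two settings where it can.

### 4.1 Related Work

Earlier results fall into three groups: (a) criteria for $\mathbf Z=\emptyset$, (b) descriptions of the diagrams behind a PAG, and (c) hardness results.

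In the first group, the rule of [10] goes back to a conjecture of Zhang, as noted in [8]. Local characterizations of pairwise relations are given by [6] without latent variables and by [7] with them.

In the second group, [16] show that every MAG has an equivalent MAG that keeps its directed edges and has only invariant bi-directed edges. [1] adds bi-directed edges to such MAGs in order to bound causal effects. Our choice of $\mathcal L$ and $\mathcal H$ follows these two ideas. The further step here is to determine which directed edges can then be deleted together. [4] characterize the separations that hold after an intervention in all compatible diagrams. That characterization concerns effects that are always absent, whereas ours concerns paths that are always present.

In the third group, [13] reduce hypergraph colouring to orienting a PAG under background knowledge. There the difficulty lies in choosing a MAG. Our reduction uses no background knowledge, and applies even when the MAG is known.

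### 4.2 One fixed variable

**Theorem 4.1** *For every fixed $r\ge1$, deciding whether $x$ is an invariant cause of $y$ under $do(\mathbf Z)$ with $|\mathbf Z|=r$ is coNP-complete.*

**Proof** By Theorem 3.1, a scheme is a polynomially checkable certificate of failure. For hardness it suffices to treat $r=1$, since isolated vertices can be added to $\mathbf Z$.

Let $\Gamma$ be an undirected graph on $\{1,\dots,m\}$, $m\ge2$. For $i\le3$ and $j\le m$, give $\mathcal M$ the edges

$$a\to x\leftarrow a',\qquad x\to c_i\to s_j\to z\to t_j\to y,\qquad x\to t_j,\quad c_i\to t_j,\quad s_j\to t_j .$$

Add $t_j\leftrightarrow t_k$ whenever $j\neq k$ are not adjacent in $\Gamma$.

This graph is ancestral. An inducing path between non-adjacent vertices would have at least two inner vertices, all among the $t_j$, so $y$ would be an endpoint. But the edges at $y$ are out of the $t_j$. Hence $\mathcal M$ is a MAG.

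Let $\mathcal P$ be its PAG. The unshielded collider at $x$ is invariant. Unshielded non-colliders then force, in turn, $x\to c_i$, $x\to t_j$, $t_j\to y$, $c_i\to s_j$, $s_j\to z$ and $z\to t_j$. The last uses $\langle s_k,z,t_j\rangle$ with $k\ne j$. Ancestry forces $c_i\to t_j$ and $s_j\to t_j$. The unshielded colliders $s_j\to t_j\leftrightarrow t_k$ force the bi-directed edges. So $\mathcal P$ is $\mathcal M$ with circles at $a$ and $a'$, and $\mathcal M$ is its only basic MAG.

We show that $x$ fails to be an invariant cause of $y$ under $do(z)$ exactly when $\Gamma$ is 3-colourable.

Given a proper colouring $\chi$, let $B$ contain the bi-directed edges, all $s_j\to t_j$, and all $c_{\chi(j)}\to t_j$. Condition (B1) holds because each $c_i$ and $x$ are parents of every $t_j$. Condition (B2) holds because each $s_j$ meets only one edge of $B$, and the $t_j$ of one colour form a bi-directed clique.

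Every free path uses $s_j\to t_j$, $c_i\to t_j$ or $x\to t_j$. The first edge is in $B$. The second is masked with $d=s_j$, and the third with $d=c_{\chi(j)}$.

Conversely, let a scheme mask an edge of each path $x\to t_j\to y$. By (B1), no edge into $y$ is in $B$, since $x$ and $y$ are non-adjacent. Likewise $x\to t_j$ is not in $B$, since $a$ and $t_j$ are non-adjacent. So $x\to d\Rightarrow t_j$ for some $d$, which must be some $c_i$. Give $j$ such a colour $i$. If $j\ne k$ receive the same colour, (B2) makes $t_j$ and $t_k$ adjacent. Then $j$ and $k$ are not adjacent in $\Gamma$, so the colouring is proper. ■

The diagram built from a colouring keeps all edges at $z$ and has the same ancestral relations as $\mathcal M$. Deciding whether a single variable can mediate the whole effect is therefore NP-hard even if the true MAG is given.

### 4.3 Few free variables

Let $\mathbf F$ be the set of vertices on p.d. walks from $\mathbf X$ to $\mathbf Y$ that avoid $\mathbf Z$. Every free path lies in $\mathbf F$. Put $n=|\mathbf V|$ and $k=|\mathbf F|$. If $k=0$, the answer is negative.

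**Theorem 4.2** *For $k\geq1$ and $\mathbf Z$ of any size, the criterion of Theorem 3.1 can be decided in time $n^{O(k^2)}$.*

**Proof** A **record** is an ordered set $\mathbf Q\supseteq\mathbf F$ of at most $k+4k^2$ vertices, together with a set $B_0$ of at most $k^2$ edges inside $\mathbf Q$. There are $n^{O(k^2)}$ records. A basic MAG **agrees** with a record if it directs the $\circ\!\!-\!\!\circ$ edges inside $\mathbf Q$ forward.

Whether prescribed directions extend to an orientation without cycles or unshielded colliders is decidable in polynomial time [5]. We can therefore discard the records with no agreeing MAG. All MAGs that agree with a record induce the same graph on $\mathbf Q$, and arrows inside $\mathbf Q$ refer to this graph.

Write $u\leadsto v$ if $u=v$, or if some uncovered p.d. path from $u$ to $v$ starts with an edge $u\to u'$ inside $\mathbf Q$. An edge $s\to t$ inside $\mathbf F$ is **certified** in two cases: it is in $B_0$, or there are $d\in\mathbf Q$ and $z\in\mathbf Q\cap\mathbf Z$ with $s\to d$, with $d\to t$ in $B_0$, and with $d\leadsto z\leadsto t$. Accept a record if

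1. every free path inside $\mathbf F$ has a certified edge, and
2. some scheme $(\mathcal L,B)$ has $B\supseteq B_0$ and $\mathcal L$ agreeing with the record.

By (F6), certified edges are masked in such a scheme.

Conversely, suppose a scheme masks an edge on every free path. For each masked edge inside $\mathbf F$, put into $B_0$ either the edge itself or the edge $d\to t$ that masks it. In the second case, add to $\mathbf Q$ the vertices $d$ and $z$, and the second vertices of shortest directed paths from $d$ to $z$ and from $z$ to $t$. These paths are uncovered. Ordering $\mathbf Q$ topologically gives an accepted record.

The criterion thus fails exactly when some record is accepted. Condition 1 is a reachability test, so it remains to test condition 2.

Start from $B_0$ and the bi-directed edges, and repeatedly add the edges demanded by (B2). Reject if a demanded adjacency is missing. We claim that, for any agreeing $\mathcal L$, every directed edge obtained has its head in $\mathbf Q$, and every $\circ\!\!-\!\!\circ$ edge obtained lies inside $\mathbf Q$.

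Suppose that $s\Rightarrow t$ and an edge between $r$ and $s$ demand an edge between $r$ and $t$. By induction $t\in\mathbf Q$, so we may assume $r\notin\mathbf Q$. Induction then gives $r\,\star\!\!\to s$ in $\mathcal P$, which excludes $t\to r$. If $r\circ\!\!-\!\!\circ\, t$, then $s$ is outside their circle component by (F3). A basic MAG rooted at $t$ would contain $s\to t\to r\,\star\!\!\to s$, which is impossible. This proves the claim.

The process is therefore the same for all agreeing MAGs. Call its result $B^*$. Any $B$ in condition 2 contains $B^*$, so condition 2 holds exactly when some agreeing $\mathcal L$ satisfies (B1) for $B^*$.

For each $s\Rightarrow t$ in $B^*$, this forbids $r\to s$ whenever $r\ne t$ is not adjacent to $t$. If $\mathcal P$ has $r\to s$ or $r\circ\!\!\to s$, reject. If it has $r\circ\!\!-\!\!\circ\, s$, prescribe $s\to r$. One more application of [5] decides the condition. ■

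### 4.4 No fixed variables

For $\mathbf Z=\emptyset$, Theorem 3.1 reduces to repeated application of the rule of [10]. Let $\mathbf T$ be the smallest superset of $\mathbf Y$ that contains $v$ whenever

- **(C1)** $\mathcal P$ has an edge $v\to t$ with $t\in\mathbf T$, or
- **(C2)** $\mathcal P$ has two uncovered p.d. paths from $v$ to members of $\mathbf T$ whose second vertices are distinct and non-adjacent.

By (F6), $\mathbf T$ is computable in polynomial time. The obstruction in the chordality argument below is closely related to the "bridged" condition of [12].

**Proposition 4.3** *For $\mathbf Z=\emptyset$, $\mathbf X$ is an invariant cause of $\mathbf Y$ if and only if $\mathbf X$ meets $\mathbf T$.*

**Proof** ($\Leftarrow$) This is the argument of [10]. In (C2), $v$ is an unshielded non-collider between the two second vertices. By (F6), one of the paths is directed in each member of $[\mathcal P]$. By induction, all of $\mathbf T$ consists of ancestors of $\mathbf Y$.

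($\Rightarrow$) Put $\mathbf S=\mathbf V\setminus\mathbf T$. It suffices to find a scheme in which $B$ contains every cut edge, that is, every directed edge from $\mathbf S$ to $\mathbf T$.

For $s\in\mathbf S$, let $N(s)$ be the set of $t\in\mathbf T$ joined to $s$ by an edge with a circle at $s$. By (C1), all other edges between $s$ and $\mathbf T$ are into $s$. By (C2), $N(s)$ is a clique.

*Choice of $\mathcal L$.* Form an undirected graph $K$ by making $\mathbf T$ complete, keeping the $\circ\!\!-\!\!\circ$ edges inside $\mathbf S$, and joining each $s$ to $N(s)$.

By (F4), a chordless cycle of $K$ of length at least four must meet $\mathbf T$. It therefore reads $t,s_1,\dots,s_m,t'$ with $m\ge2$, all $s_i\in\mathbf S$, and $t,t'\in\mathbf T$ possibly equal. The vertices $t$ and $s_2$ are non-adjacent in $\mathcal P$, since $t\,\star\!\!\to s_2$ would give $t\,\star\!\!\to s_1$ by (F3). The same holds for $t'$ and $s_{m-1}$. By (F3), $s_i$ and $s_{i+2}$ are non-adjacent as well. Then $\langle s_1,t\rangle$ and $\langle s_1,\dots,s_m,t'\rangle$ satisfy (C2), a contradiction. So $K$ is chordal.

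Take a perfect ordering of $K$ that starts with $\mathbf T$, and rearrange $\mathbf T$ into a perfect ordering of its $\circ\!\!-\!\!\circ$ edges. The earlier $K$-neighbours of each $s\in\mathbf S$ include $N(s)$ and form a clique in $\mathcal P$. Directing the $\circ\!\!-\!\!\circ$ edges forward thus gives a basic MAG $\mathcal L$. Its cut edges have the form $s\circ\!\!\to t$ in $\mathcal P$.

*Invisible edges.* Every cut edge is invisible in $\mathcal L$, by Lemma 2.2(b) and the clique property just noted.

If $s\to t'$ and $s\to t$ are cut edges and $t'\to t$, then $t'\to t$ is also invisible. A witness in $\mathcal P$, extended to $s$, would contradict (F2). In the other alternative of Lemma 2.2(b), there is $w\circ\!\!-\!\!\circ\, t'$ that precedes $t'$ and is not adjacent to $t$. Then $w\in\mathbf T$, and (F3) and (C1) give $w\in N(s)$. This contradicts the fact that $N(s)$ is a clique.

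Call two vertices **tied** if a bi-directed edge or a cut edge joins them. We obtain:

(2) *Let $t\in\mathbf T$, let $a\to t$ be invisible, and let $r\neq t$ be tied to $a$. Then $r$ is adjacent to $t$, and if $r\to t$, this edge is invisible.*

For $r\leftrightarrow a$, this is Lemma 2.2(a). For a cut edge $r\to a$, the same lemma gives $r\to t$, which is a cut edge. For a cut edge $a\to r$, both $r$ and $t$ are in $N(a)$, and the previous paragraph applies.

*Choice of $B$.* For $t\in\mathbf T$, let $D(t)$ be the set of vertices other than $t$ that are reachable from $t$ by ties inside $An_{\mathcal L}(t)$. The first tie on such a path must be a cut edge into $t$. By (2) and induction, $a\to t$ is an invisible edge for every $a\in D(t)$. Let $B$ consist of all these edges and the bi-directed ones. It contains the cut edges, and (B1) follows from Lemma 2.2(a).

For (B2), let $s\Rightarrow t$ and let an edge of $B$ join $r$ and $s$. If one of $r,t$ is an ancestor of the other, concatenating paths of ties gives $r\in D(t)$ or $t\in D(r)$. Otherwise we only need $r$ and $t$ to be adjacent, since their edge is then bi-directed. If $r\leftrightarrow s$, this follows from Lemma 2.2(a).

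The remaining case is $s\Rightarrow r$. Follow a path of ties from $s$ to $t$ inside $An_{\mathcal L}(t)$, and let $a$ be its first vertex outside $An_{\mathcal L}(r)$. The predecessor of $a$ is in $D(r)$, so $a$ is adjacent to $r$ by (2). Neither is an ancestor of the other, so $a\leftrightarrow r$. Either $a=t$, or $a\in D(t)$ and Lemma 2.2(a) makes $r$ adjacent to $t$. ■

The repetition is necessary. Consider the PAG with a $\circ\!\!-\!\!\circ$ triangle on $x,s,s'$ and the further edges

$$x\circ\!\!\to c,\quad x\circ\!\!\to c',\quad s\circ\!\!\to c,\quad s'\circ\!\!\to c',\quad c\leftrightarrow c',\quad c\to y\leftarrow c'.$$

There is no directed path from $x$ to $y$. The only uncovered p.d. paths between them pass through the adjacent vertices $c$ and $c'$, so the rule as stated in [10] misses this pair. Yet (C1) adds $c$ and $c'$ to $\mathbf T$. Then (C2) adds $s$ through $\langle s,c\rangle$ and $\langle s,s',c'\rangle$, and adds $x$ through $\langle x,s\rangle$ and $\langle x,c'\rangle$.

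## 5 DISCUSSION

We characterized the causal relations that hold in every diagram of a PAG when an arbitrary set of variables is fixed. Ancestral relations and direct causes are the two extremes of this criterion, and both can be read off in polynomial time. Between them the problem is coNP-complete, already for one fixed variable.

Our results assume a correct and complete PAG without selection bias. They concern the existence of causal paths and give no lower bound on the size of an effect. We leave open the extension to selection bias, and whether the bound in Theorem 4.2 can be improved to $f(k)\,n^{O(1)}$.
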